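\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[sc]{titlesec}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{The Phase Transition under Set Degree Constraints\\ via Independent Tree Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Delta$ be a set of allowed degrees containing $1$ and some integer at least $3$. Dovgal and Ravelomanana described the birth of complex components in a uniform graph with degrees in $\Delta$, $n$ vertices and a feasible number $m=\alpha n(1+\mu n^{-1/3})$ of edges, where $\alpha=\alpha(\Delta)$ is the threshold. We give a short proof of all three regimes of their theorem. The probability of a fixed excess is written as an expectation over a sum of independent tree sizes, which replaces the analysis of a double saddle point. The proof works for $\mu=o(n^{1/3})$, beyond the original range $\mu=O(n^{1/12})$. It also shows that the supercritical factor printed as $e^{-\mu^3/6}$ must read $e^{-(c\mu)^3/6}$, for an explicit constant $c=c(\Delta)$.
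\end{abstract}

\section{Introduction}

\subsection{The Shifted Phase Transition}

Take a uniform simple graph with $n$ labelled vertices and $m=\frac12n(1+\mu n^{-1/3})$ edges, and call a component \emph{complex} if it has more edges than vertices. The parameter $\mu$ decides whether such components are present \cite{JKLP93,LPW94}:
\begin{itemize}
\item when $\mu\to-\infty$, with high probability there are none;
\item when $\mu$ is fixed, they occur with a limiting probability strictly between $0$ and $1$;
\item when $\mu\to+\infty$, with high probability there is at least one.
\end{itemize}

Two ways of constraining the degrees are known to preserve this picture.
\begin{itemize}
\item[a)] One can \emph{prescribe the degree sequence}. Under suitable conditions on it, Hatami and Molloy \cite{HM12} located the critical window. Dhara, van der Hofstad, van Leeuwaarden and Sen \cite{DHLS17} obtained scaling limits inside the window.
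\item[b)] One can \emph{prescribe a set $\Delta$ of allowed degrees}. Grimmett and Janson \cite{GJ10} studied $G(n,p)$ under this conditioning, and de Panafieu and Ramos \cite{dPR16} counted such graphs by vertices and edges. Dovgal and Ravelomanana \cite[Theorem 1]{DR17} showed that the threshold moves from $\frac12$ to a constant $\alpha(\Delta)$, and estimated the probabilities in the three regimes.
\end{itemize}

The last theorem is the subject of this article. The only earlier proof that we know is the one sketched in \cite{DR17}, which adapts the method of Janson, Knuth, \L uczak and Pittel \cite{JKLP93}. A Lagrangian change of variable produces a Cauchy integral with two coalescing saddle points. This change destroys the positivity of the coefficients, so the integrand has to be bounded along the circle by an entropy inequality and a geometric inequality of Petrov \cite[Lemma 14]{DR17}. The two outer regimes then require error terms uniform in $\mu$, and expansions of an Airy-type function taken from \cite{JKLP93}.

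Our proof needs none of these steps. We draw the sizes of the tree components independently, and let $Y$ be the number of vertices left over. The weight of all ways to build the other components on these vertices, with excess $q$, is of order $Y^{3q/2-3/4}$. It remains to average this weight. For fixed $\mu$, the variable $Y/n^{2/3}$ has a stable limit. For $\mu\to+\infty$ it is concentrated around its mean, which explains the factor $\mu^{3q/2-3/4}$ in the theorem. One limit argument covers both cases, with no rate of convergence. The case $\mu\to-\infty$ takes two first moment computations. Complex analysis enters only through the standard coefficient asymptotics of series that do not depend on $n$.

The use of independent tree sizes goes back to Kolchin and Britikov \cite{Kol99,Bri88,Bri89}. For unconstrained graphs, Britikov expressed the number of critical forests through the $3/2$-stable law and found the limiting probability of having no complex component. The kernel decomposition is due to Wright \cite{Wri77}, and is also used in \cite{JKLP93,DR17}. Counting bicyclic subgraphs below the window is a known device as well, see \cite{Luc90,HM12}. We combine these ideas so that degree constraints, periodicity and unbounded $\mu$ cost very little. No lemma of \cite{DR17} is assumed.

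\subsection{Preliminaries}

Fix $\Delta\subseteq\mathbb Z_{\ge0}$ with $1\in\Delta$. A \emph{$\Delta$-graph} is a labelled simple graph with all degrees in $\Delta$. Let $g(n,m)$ be the number of $\Delta$-graphs with $n$ vertices and $m$ edges, and let $G_{n,m,\Delta}$ be a uniform one. The \emph{excess} of a graph is its number of edges minus its number of vertices. We write $P_q(n,m)$ for the probability that the complex components of $G_{n,m,\Delta}$ have total excess $q$. Thus $P_0$ is the probability of having only trees and unicyclic components.

Put
\[
\omega(t)=\sum_{\delta\in\Delta}\frac{t^\delta}{\delta!},\qquad
\phi_0(t)=\frac{t\omega'(t)}{\omega(t)},\qquad
\phi_1(t)=\frac{t\omega''(t)}{\omega'(t)}.
\]
For $t>0$, the mean and variance of the law with generating function $\omega(tz)/\omega(t)$ are $\phi_0(t)$ and $t\phi_0'(t)$. The same holds for $\omega'$ and $\phi_1$. Hence $\phi_1(\tau)=1$ has a positive solution exactly when $\Delta$ contains an integer at least $3$, and the solution is unique. We assume this throughout, as \cite{DR17} does implicitly. Define
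\[
\alpha=\frac{\phi_0(\tau)}2,\qquad
\beta=\tau\phi_1'(\tau)=\frac{\tau^2\omega'''(\tau)}{\omega'(\tau)},\qquad
\rho=\frac{\tau}{\omega'(\tau)},\qquad
c=\frac{(2\alpha\beta)^{1/3}}{2(1-\alpha)}.
\]
The identity $t\phi_0'=\phi_0(1+\phi_1-\phi_0)$ gives $\tau\phi_0'(\tau)=4\alpha(1-\alpha)$, so $0<\alpha<1$.

There are two periods,
\[
p=\gcd\{\delta-1:\delta\in\Delta\},\qquad
d=\gcd\{\delta-1:\delta\in\Delta,\ \delta>0\},
\]
and $p$ divides $d$. Summing the degrees shows that $g(n,m)=0$ unless
\begin{equation}
2m\equiv n\pmod p. \tag{$\mathcal C$}
\end{equation}
For $m/n\to\alpha$, this is Condition $(\mathcal C)$ of \cite{DR17}.

We quote the total count, which is also an input to \cite{DR17}, and two textbook theorems.
\begin{description}
\item[Enumeration] \cite[Theorem 1]{dPR16}. Suppose that $(\mathcal C)$ holds and that $2m/n$ stays in a compact subset of $(\min\Delta,\sup\Delta)$. If $\zeta>0$ solves $\phi_0(\zeta)=2m/n$, then
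\begin{equation}\label{eq:dPR}
g(n,m)\sim(2m-1)!!\;\frac{\omega(\zeta)^n}{\zeta^{2m}}\;
\frac{p\,e^{-\phi_1(\zeta)/2-\phi_1(\zeta)^2/4}}{\sqrt{2\pi n\zeta\phi_0'(\zeta)}}.
\end{equation}
\item[Transfer theorem] \cite[Corollary VI.1]{FS09}. Let $\Phi$ be analytic in $\{|y|<1+\eta\}\setminus[1,\infty)$ for some $\eta>0$. If $\Phi(y)\sim(1-y)^{-a}$ as $y\to1$ in this domain, with $a>0$, then $[y^i]\Phi\sim i^{a-1}/\Gamma(a)$.
\item[Local limit theorem] (Gnedenko, see \cite[Theorem 4.2.1]{IL71}). Let $S_k$ be a sum of $k$ independent copies of an integer variable that takes values in $j_0+p\mathbb Z$ and has maximal span $p$. If $(S_k-a_k)/b_k$ converges in law to a stable variable with density $f$, then, uniformly in $j\equiv kj_0\pmod p$,
\[
b_k\,\PP(S_k=j)=p\,f\big((j-a_k)/b_k\big)+o(1).
\]
\end{description}

Finally, $Z$ denotes the $3/2$-stable variable with
\[
\E e^{-\theta Z}=\exp\big((2\theta)^{3/2}/3\big),\qquad \operatorname{Re}\theta\ge0 .
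\]
Its density $f$ is bounded and continuous. We write $x_+^\gamma$ for $x^\gamma$ if $x>0$, and for $0$ otherwise. Implicit constants may depend on $\Delta$, on $q$, and on the limit of $\mu$ when it is finite.

\paragraph{Structure of the Article.}
Section~\ref{sec:main} states the theorem and deduces it from lemmas proved in the appendices. Appendix~\ref{sec:tools} treats the generating functions and the average over tree sizes. Appendix~\ref{sec:moments} contains the two subcritical bounds.

\section{Structure of Connected Components}\label{sec:main}

For a fixed integer $q\ge0$ put, with the convention $(-1)!!=1$,
\[
\gamma=\frac{3q}2-\frac34,\qquad
e_q=\frac{(6q-1)!!}{6^{2q}(2q)!},\qquad
C_q=\frac{\sqrt{2\pi}\,e_q}{2^{\gamma+1}\Gamma(\gamma+1)}.
\]

\begin{theorem}\label{thm:main}
Let $\Delta$ contain $1$ and an integer at least $3$. Let $m=\alpha n(1+\mu n^{-1/3})$ satisfy $(\mathcal C)$, with $\mu=o(n^{1/3})$, and fix $q\ge0$. Then the following hold as $n\to\infty$.
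\begin{enumerate}
\item If $\mu\to-\infty$, then $P_0(n,m)=1-\Theta(|\mu|^{-3})$.
\item If $\mu\to\mu_0\in\mathbb R$, then
\[
P_q(n,m)\to C_q\,e^{-(c\mu_0)^3/6}\;\E(c\mu_0-Z)_+^\gamma .
\]
This limit lies in $(0,1)$ and is a computable function of $\mu_0$.
\item If $\mu\to+\infty$, then
\[
P_q(n,m)\sim C_q\,(c\mu)^\gamma\exp\big(-(c\mu)^3/6+O(\mu^4n^{-1/3})\big).
\]
In particular, $P_q(n,m)=\Theta\big(e^{-(c\mu)^3/6}\mu^{3q/2-3/4}\big)$ when $\mu=O(n^{1/12})$.
\end{enumerate}
\end{theorem}

\begin{remark}
In \cite[Theorem 1]{DR17}, part 3 is printed with $e^{-\mu^3/6}$. This is correct when $c=1$, as for $\Delta=\mathbb Z_{\ge0}$, and false otherwise. For example, $\Delta=\{1,3\}$ gives $\tau^2=2$, $\alpha=\frac34$, $\beta=1$ and $c^3=12$, so the factor is $e^{-2\mu^3}$. The rescaled parameter $c\mu$ does occur in \cite[Corollary 12]{DR17}, as the argument of the Airy-type function.
\end{remark}

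\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 1 follows from Lemmas~\ref{lem:upper} and~\ref{lem:lower}, since $P_1\le1-P_0$.

For parts 2 and 3, let $U(z)$ be the exponential generating function (\textsc{egf}) of unrooted $\Delta$-trees. Let $W_q(z)$ be that of $\Delta$-graphs of excess $q$ with no tree component. Put $w_q(j)=\rho^j[z^j]W_q(z)$, which is zero for $j<0$. Let $S_k$ be the sum of $k$ independent copies of the \emph{tree size} $X$, defined by
\[
\E z^X=U(\rho z)/U(\rho).
\]
A graph counted by $P_q(n,m)$ has $k=n-m+q$ tree components. This gives the exact identity
\begin{equation}\label{eq:identity}
g(n,m)P_q(n,m)=\frac{n!}{k!}[z^n]U(z)^kW_q(z)
=\frac{n!\,U(\rho)^k}{k!\,\rho^n}\;\E\,w_q(n-S_k).
\end{equation}
Divide by $g(n,m)$, in the form given by Lemma~\ref{lem:expansions}. Since $U(\rho)/k\sim\tau^2/(2\alpha n)$, we obtain
\[
P_q(n,m)\sim\frac{e^{3/4}\sqrt{4\pi\alpha n}}{p}\Big(\frac{\tau^2}{2\alpha n}\Big)^{q}e^{-nF(m/n)}\;\E\,w_q(n-S_k),
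\]
where $nF(m/n)=(c\mu)^3/6+O(\mu^4n^{-1/3})$. Lemma~\ref{lem:average} states that
\begin{equation}\label{eq:average}
\E\,w_q(n-S_k)\sim pK_q\Big(\frac{2\alpha n}{\sqrt\beta}\Big)^{q-1/2}\Lambda,
\qquad
K_q=\frac{e^{-3/4}e_q(\beta/\tau)^{2q}}{(2\beta)^{\gamma+1}\Gamma(\gamma+1)},
\end{equation}
where $\Lambda=\E(c\mu_0-Z)_+^\gamma$ in part 2 and $\Lambda=(c\mu)^\gamma$ in part 3. The powers of $2\alpha n$, $\beta$ and $\tau$ cancel. What remains is $P_q\sim C_q\Lambda e^{-nF(m/n)}$, which proves both formulas.

The variable $Z$ is unbounded below, because $\E e^{-\theta Z}$ grows faster than any exponential. So the limit in part 2 is positive for every $q$. These limits sum to at most $1$, hence each is less than $1$. To compute them, apply Fourier inversion to $e^{-x}f(x)$ and integrate $f$ against $(\lambda-x)_+^\gamma$:
\[
\E(\lambda-Z)_+^\gamma=\frac{\Gamma(\gamma+1)}{2\pi}\int_{\mathbb R}
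\theta^{-\gamma-1}e^{\lambda\theta+(2\theta)^{3/2}/3}\,dy,\qquad\theta=1+iy .
\]
The integrand is explicit and decays exponentially in $|y|^{3/2}$.
\end{proof}

\paragraph{Conclusion.}
For fixed excess, the three factors in parts 2 and 3 have separate origins. The constant $e_q$ counts cubic kernels, the exponential comes from the total number of graphs, and $\Lambda$ is a moment of the rescaled number of vertices outside the trees. We have not revisited the theorems of \cite{DR17} on planarity and on distances. The argument relies on tree components and says nothing about the case $1\notin\Delta$.

\appendix

\section{Averaging over Tree Sizes}\label{sec:tools}

\subsection{Symbolic Tools}

Let $T_i(z)$ be the \textsc{egf} of rooted trees whose degrees lie in $\Delta$ once $i$ is added to the degree of the root. Then
\[
T_i=z\,\omega^{(i)}(T_1).
\]
The series $T_1$ has radius of convergence $\rho$, and on $[0,\rho]$ it inverts the increasing map $t\mapsto t/\omega'(t)$, $t\in[0,\tau]$, see \cite[Proposition IV.5]{FS09}. In particular $T_2=\phi_1(T_1)$ on this interval, $T_2(\rho)=1$ and $T_3(\rho)=\beta/\tau$.

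Let $E_q$ be the \textsc{egf} of $\Delta$-graphs of excess $q$ all of whose components are complex, so that $E_0=1$. The next lemma is the usual decomposition \cite{Wri77,JKLP93,DR17}.

\begin{lemma}\label{lem:symbolic}
We have
\[
U=T_0-\frac{T_1^2}2,\qquad
W_q=\frac{e^{-T_2/2-T_2^2/4}}{\sqrt{1-T_2}}\,E_q,\qquad
E_q=\sum_{v\le2q}\frac1{v!}\sum_{N}\frac{Q_N(T_2)}{(1-T_2)^{v+q}}\prod_{i=1}^vT_{\deg i}.
\]
Here $N$ runs over the multigraphs on $\{1,\dots,v\}$ with $v+q$ edges and all degrees at least $3$, and each $Q_N$ is a polynomial. The multigraphs with $v=2q$ are cubic, and their values $Q_N(1)$ sum to $(2q)!\,e_q$.
\end{lemma}

\begin{proof}
The series $T_0$ and $T_1^2/2$ count trees with a marked vertex and with a marked edge. A tree has one more vertex than it has edges, which gives $U$.

In a graph without tree components, delete leaves until none is left. A remaining vertex of degree $i$ carried a tree counted by $T_i$. So unicyclic components have \textsc{egf} $\sum_{i\ge3}T_2^i/(2i)$, which gives $W_q$.

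In the complex components, also suppress the vertices of degree $2$, and number the $v$ remaining vertices in one of $v!$ ways. The result is a multigraph $N$ as above, the \emph{kernel}. Since $3v\le2(v+q)$, we have $v\le2q$, with equality exactly when $N$ is cubic. To recover a simple graph, replace each class of $a$ parallel edges by a set of $a$ paths, at most one of which has no inner vertex. Replace $a$ loops at a vertex by a set of $a$ unoriented closed paths, each with at least two inner vertices. With $y=T_2$, the respective \textsc{egf}s are
\[
\frac{y^a+ay^{a-1}(1-y)}{a!\,(1-y)^a}\qquad\text{and}\qquad\frac{y^{2a}}{2^aa!\,(1-y)^a}.
\]
Their product is $Q_N(y)/(1-y)^{v+q}$, where $1/Q_N(1)=2^{\#\text{loops}}\prod a!$. A cubic $N$ arises from exactly $6^{2q}Q_N(1)$ of the $(6q-1)!!$ pairings of $2q$ triples of half-edges. This proves the last claim.
\end{proof}

\subsection{Analytic Tools}

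One Taylor expansion describes both the tree size and the total count.

\begin{lemma}\label{lem:expansions}
We have $U(\rho)=\tau^2(1-\alpha)/(2\alpha)$. Near $s=0$, the function $T_1(\rho e^{-s})$ extends analytically in $\sqrt s$, and
\begin{equation}\label{eq:local}
1-T_2(\rho e^{-s})\sim\sqrt{2\beta s},\qquad
\log\frac{U(\rho e^{-s})}{U(\rho)}=-\frac{s}{1-\alpha}+\frac{2\alpha\,(2s)^{3/2}}{3(1-\alpha)\sqrt\beta}+O(|s|^2).
\end{equation}
If $m/n\to\alpha$ and $(\mathcal C)$ holds, then
\begin{equation}\label{eq:total}
g(n,m)\sim\frac{p\,e^{-3/4}}{\sqrt{4\pi\alpha n}}\cdot\frac{n!\,U(\rho)^{n-m}}{(n-m)!\,\rho^n}\;e^{nF(m/n)},
\end{equation}
where $F$ is analytic at $\alpha$ and $F(\alpha(1+\varepsilon))=(c\varepsilon)^3/6+O(\varepsilon^4)$.
\end{lemma}

\begin{proof}
Write $t=\tau e^x$ and define three functions of $x$, analytic at $0$:
\[
s=\log\frac{\rho\,\omega'(t)}t,\qquad r=\frac{\phi_0(t)}2,\qquad u=\frac{t^2(1-r)}{2r}.
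\]
Differentiation gives $s'=\phi_1(t)-1$, then $r'=r(1+\phi_1(t)-2r)$, and then $(\log u)'=-s'/(1-r)$. Therefore
\begin{equation}\label{eq:taylor}
\begin{gathered}
s=\tfrac12\beta x^2+O(x^3),\qquad r=\alpha+2\alpha(1-\alpha)x+O(x^2),\\
\log\frac{u}{u(0)}=-\frac s{1-\alpha}-\frac{2\alpha\beta}{3(1-\alpha)}x^3+O(x^4).
\end{gathered}
\end{equation}
For $x\le0$ and $z=\rho e^{-s}$ we have $T_1(z)=t$, $T_2(z)=\phi_1(t)$ and $U(z)=u$. Inverting the first expansion shows that $x=-\sqrt{2s/\beta}+O(s)$ is analytic in $\sqrt s$. This proves \eqref{eq:local}.

Now take $t=\zeta$, so that $r=m/n$. Stirling's formula and the identity $\omega(\zeta)=\zeta^2e^s/(2r\rho)$ give
\[
(2m-1)!!\sim\frac{\sqrt{2(1-\alpha)}\;n!}{(n-m)!}(2r)^m(1-r)^{n-m},\qquad
(2r)^m(1-r)^{n-m}\frac{\omega(\zeta)^n}{\zeta^{2m}}=\frac{u^{n-m}e^{ns}}{\rho^n}.
\]
So \eqref{eq:dPR} becomes \eqref{eq:total}, with $F(r)=s+(1-r)\log(u/u(0))$. By \eqref{eq:taylor},
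\[
F(r)=s\,\frac{r-\alpha}{1-\alpha}-\tfrac23\alpha\beta x^3+O(x^4)=\tfrac13\alpha\beta x^3+O(x^4).
\]
Finally, $x$ is analytic in $r$, and $r=\alpha(1+\varepsilon)$ corresponds to $x=\varepsilon/(2-2\alpha)+O(\varepsilon^2)$.
\end{proof}

\begin{lemma}\label{lem:weights}
We have $w_q(j)=0$ unless $j\equiv-2q\pmod d$. As $j\to\infty$ in this class, $w_q(j)\sim dK_q\,j^\gamma$. Likewise, $\rho^j[z^j]E_1=\Theta(j^{1/2})$ as $j\to\infty$ with $j\equiv-2\pmod d$.
\end{lemma}

\begin{proof}
A graph on $j$ vertices counted by $W_q$ has no isolated vertex, so $d$ divides $\sum_v(\deg v-1)=j+2q$. Hence $(z/\rho)^{2q}W_q(z)$ is a power series $\Phi(y)$ in $y=(z/\rho)^d$.

The coefficients of $T_2$ are nonnegative, and $T_2(\rho)=1$. Stars show that $[z^{\delta-1}]T_2>0$ for every $\delta\in\Delta$ with $\delta\ge2$. So on the circle $|z|=\rho$, the equality $T_2(z)=1$ forces $y=1$. At every other point of this circle, the implicit function theorem applied to $T_1=z\omega'(T_1)$ continues $T_1$ analytically, and Lemma~\ref{lem:symbolic} continues $W_q$. Near $z=\rho$ the continuation is given by Lemma~\ref{lem:expansions}. Thus $\Phi$ is analytic in a slit disc of radius greater than $1$.

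As $s\to0$, the cubic kernels dominate in Lemma~\ref{lem:symbolic}, so
\[
W_q(\rho e^{-s})\sim e^{-3/4}e_q(\beta/\tau)^{2q}(2\beta s)^{-\gamma-1},\qquad s\sim(1-y)/d .
\]
The transfer theorem, at the index $(j+2q)/d$, gives the claim. The same argument applies to $E_1$, for which $E_1(\rho e^{-s})\sim e_1(\beta/\tau)^2(2\beta s)^{-3/2}$.
\end{proof}

\subsection{The Vertices Left Over}

\begin{lemma}\label{lem:average}
Under the assumptions of part 2 or part 3 of Theorem~\ref{thm:main}, formula \eqref{eq:average} holds with $k=n-m+q$.
\end{lemma}

\begin{proof}
By \eqref{eq:local}, $\E X=1/(1-\alpha)$. Put
\[
b_k=\Big(\frac{2\alpha k}{(1-\alpha)\sqrt\beta}\Big)^{2/3},\qquad Z_k=\frac{S_k-\E S_k}{b_k}.
\]
The same expansion gives $\E e^{-\theta Z_k}\to\E e^{-\theta Z}$ for $\operatorname{Re}\theta\ge0$. So $Z_k\to Z$ in law, and each moment of $(-Z_k)_+$ is bounded in $k$. Since $\E Z_k=0$, also $\E|Z_k|=O(1)$.

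A $\Delta$-tree on $j$ vertices has $j-2=\sum_v(\deg v-1)\equiv0\pmod p$. Stars realise $j=\delta+1$ for every $\delta\in\Delta$. Hence $X$ takes values in $2+p\mathbb Z$ with maximal span $p$, and the local limit theorem applies.

\emph{The limit.} Let $Y=n-S_k=\E Y-b_kZ_k$. We have
\[
b_k\sim\Big(\frac{2\alpha n}{\sqrt\beta}\Big)^{2/3},\qquad
\frac{\E Y}{b_k}=\frac{\alpha\mu n^{2/3}-q}{(1-\alpha)b_k}=(1+o(1))\,c\mu+o(1).
\]
In part 2 take $M=b_k$ and $R=c\mu_0-Z$. In part 3 take $M=\E Y$ and $R=1$. In both cases $Y/M\to R$ in law, and \eqref{eq:average} is the statement
\begin{equation}\label{eq:goal}
\E\big[M^{-\gamma}w_q(Y)\big]\to pK_q\,\E R_+^\gamma .
\end{equation}
By $(\mathcal C)$ we always have $Y\equiv-2q\pmod p$. Let $A$ be the event that this congruence holds modulo $d$. The local limit theorem and a Riemann sum give $\PP(A,\,Z_k\in I)\to\frac pd\PP(Z\in I)$ for bounded intervals $I$, and by tightness for all intervals. Thus $\PP(A)\to p/d$, and $Y/M\to R$ in law conditionally on $A$. By Lemma~\ref{lem:weights}, the variable $M^{-\gamma}w_q(Y)$ vanishes outside $A$, and conditionally on $A$ it converges in law to $dK_qR_+^\gamma$. So \eqref{eq:goal} follows once we check uniform integrability.

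\emph{Uniform integrability.} If $q\ge1$, then $\gamma>0$ and $M^{-\gamma}w_q(Y)=O\big((1+(-Z_k)_+)^\gamma\big)$, which is bounded in $L^2$.

If $q=0$, then $\gamma=-\frac34$, and only small values of $Y$ need attention. We claim that
\begin{equation}\label{eq:atom}
\PP(Y=j)=O(1/M)\qquad\text{uniformly for }0\le j\le M/2 .
\end{equation}
In part 2 this follows from the local limit theorem. In part 3, split $S_k$ into two independent sums of $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ terms, as is standard for such bounds. If $Y=j$, one of the two sums exceeds its mean by at least $M/4$. By Markov's inequality, this has probability $O(b_k/M)$. Given that sum, the other must take one prescribed value, which has probability $O(1/b_k)$. This proves \eqref{eq:atom}.

For fixed $\eta\in(0,\frac12)$, the variable $M^{3/4}w_0(Y)$ is uniformly bounded on $\{Y>\eta M\}$. By \eqref{eq:atom}, for large $n$ its expectation on the complementary event is
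\[
O\Big(M^{-1/4}\sum_{0\le j\le\eta M}(1+j)^{-3/4}\Big)=O(\eta^{1/4}).
\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\section{First Moments below the Window}\label{sec:moments}

In this appendix $(\mathcal C)$ holds, $\mu\to-\infty$ and $\varepsilon=|\mu|n^{-1/3}\to0$. Let $\zeta$ be as in \eqref{eq:dPR} and put $\nu=\phi_1(\zeta)$. Since $\phi_0'(\tau)$ and $\phi_1'(\tau)$ are positive, $\nu=1-\Theta(\varepsilon)$.

\subsection{Bicyclic Subgraphs}

\begin{lemma}\label{lem:upper}
$1-P_0(n,m)=O(|\mu|^{-3})$.
\end{lemma}

\begin{proof}
Every complex component contains a \emph{bicycle}: a theta graph, two cycles sharing one vertex, or two disjoint cycles joined by a path. A bicycle consists of a spanning path and one further edge from each end of that path. So $K_n$ contains at most $\ell^2n^\ell$ bicycles on $\ell$ vertices. Put $L=\lceil\sqrt n\,\rceil$. A graph with a complex component contains either a bicycle on at most $L$ vertices or a path on $L$ vertices.

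Let $H\subseteq K_n$ be one of these subgraphs, with $\ell$ vertices, $h$ edges and degrees $h_v$, where $h_v=0$ outside $H$. We may assume that all $h_v\le\sup\Delta$. By pairing half-edges, at most $(2m-2h-1)!!/\prod_v\delta_v!$ simple graphs have a given degree sequence $(\delta_v)$ of sum $2m-2h$. Delete the edges of $H$ and sum over degree sequences. The number of $\Delta$-graphs with $m$ edges that contain $H$ is then at most
\[
(2m-2h-1)!!\;\zeta^{2h-2m}\prod_v\omega^{(h_v)}(\zeta)\cdot\PP\Big(\sum_vD_v=2m-2h\Big),
\]
where the $D_v$ are independent, with generating functions $\omega^{(h_v)}(\zeta z)/\omega^{(h_v)}(\zeta)$.

The last probability is $O(n^{-1/2})$. Indeed, since $\zeta\to\tau$, each $D_v$ with $h_v=0$ can be sampled so that, with a fixed probability $\eta>0$, it is a fair choice between two fixed elements of $\Delta$. The number $B$ of fair choices has law $\mathrm{Bin}(n-\ell,\eta)$. Given everything except their outcomes, the sum takes any given value with probability $O((B+1)^{-1/2})$, and $\E(B+1)^{-1/2}=O(n^{-1/2})$.

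Dividing by \eqref{eq:dPR}, we obtain, uniformly in $H$,
\[
\PP(H\subseteq G_{n,m,\Delta})
=O\Big((2m-2h)^{-h}\prod_{v\in H}\frac{\zeta^{h_v}\omega^{(h_v)}(\zeta)}{\omega(\zeta)}\Big)
=O\big((2m)^{\ell-h}n^{-\ell}\nu^\ell\big).
\]
For the second step, note that $h^2=O(m)$, that each vertex with $h_v=2$ contributes $\phi_0(\zeta)\phi_1(\zeta)=2m\nu/n$, and that the at most two other vertices contribute bounded factors. Paths have $h=\ell-1$ and bicycles have $h=\ell+1$. Hence
\[
1-P_0(n,m)=O\Big(n\nu^L+\frac1n\sum_{\ell\ge1}\ell^2\nu^\ell\Big)
=O\Big(ne^{-n^{1/6}}+\frac1{n\varepsilon^3}\Big)=O(|\mu|^{-3}).\qedhere
\]
\end{proof}

\subsection{Bicyclic Components}

The matching lower bound follows by applying the upper bound to a slightly smaller graph.

\begin{lemma}\label{lem:lower}
$P_1(n,m)=\Omega(|\mu|^{-3})$.
\end{lemma}

\begin{proof}
A graph counted by $P_1$ has a single complex component, say on $j$ vertices. Removing it leaves $n'=n-j$ vertices and $m'=m-j-1$ edges, so
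\[
P_1(n,m)=\sum_j\big([z^j]E_1\big)\,\frac{n!\,g(n',m')}{n'!\,g(n,m)}\,P_0(n',m').
\]
Keep only the terms with $j\le\varepsilon^{-2}$ and $j\equiv-2\pmod d$. For these, $(n',m')$ satisfies $(\mathcal C)$, and $m'/n'-m/n=O(j/n)=o(\varepsilon)$ uniformly in $j$. Lemma~\ref{lem:upper} therefore gives $P_0(n',m')\ge\frac12$ for large $n$.

Between $m/n$ and $m'/n'$ we have $F=O(\varepsilon^3)$ and $F'=O(\varepsilon^2)$. Thus
\[
n'F(m'/n')-nF(m/n)=O(j\varepsilon^2)=O(1).
\]
Since $n'-m'=n-m+1$, formula \eqref{eq:total} shows that the fraction in the sum is $\Theta(\rho^j/n)$. By Lemma~\ref{lem:weights}, each kept term with $j$ large is $\Omega(j^{1/2}/n)$. These terms add up to $\Omega(\varepsilon^{-3}/n)=\Omega(|\mu|^{-3})$.
\end{proof}

\end{document}
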